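\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{p-assumption}{Preference Assumption}
\newcommand{\qed}{\hfill$\square$\par\medskip}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1: }}
\newcommand{\cP}{{\cal P}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cC}{{\cal C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Ambiguity Attitudes and Equilibrium Existence\\ on General Type Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang's existence theorem for games with preferences over payoff-distribution
vectors requires finitely many types. We extend it to standard Borel type
spaces. Action spaces remain compact and payoffs continuous in actions, while
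preferences are acyclic, measurable, and weakly continuous relative to a product
of reference measures on types. We then prove a converse for attitudes given by
a monotone functional $j$ of state-wise expected utility whose response to sure
gains is uniformly continuous and uniformly strict on bounded sets. Consider the
two-player games in which countably many types, each using $j$ or expected
utility, face an expected-utility opponent. All these games have action-based
equilibria if and only if, on bounded sets and within any tolerance, $j$ is
determined by the expectations under finitely many priors. All have
distribution-based equilibria if and only if $j$ is, in addition, quasi-concave.
This characterization assumes no reference measure; one is derived from
equilibrium existence. For maxmin preferences, the condition says that the prior
set is totally bounded in total variation. It fails for multiplier preferences
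and conditional value-at-risk over an atomless prior. In those cases there is a
game with two actions per player and no equilibrium of either kind.

\medskip
\noindent{\bf Key words:} Ambiguity; Equilibrium Existence; Continuum of Types;
Multiple Priors; Control Measure
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Yang \cite{Y17} studied incomplete-information games in which each type of each
player ranks payoff-distribution vectors, that is, maps from states of the world
to lotteries over payoffs. In an \emph{action-based} equilibrium, a type uses
only actions to which no other action is preferred. In a
\emph{distribution-based} equilibrium, no action distribution is preferred to
the one he uses. Theorem 1 of \cite{Y17} shows, under compactness and
continuity, that the first kind always exists and that the second exists when
preferences are convex. Its type spaces are finite. This excludes the usual
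auction models, where valuations fill an interval, and Yang names general type
spaces as the first problem left open.

For expected utility, the passage to general types was made by Milgrom and Weber
\cite{MW85} and Balder \cite{B88}. It relies on a weak topology in which
strategies form a compact set. In that topology, an opponent who alternates ever
faster between two actions as his type varies converges to one who tosses a fair
coin.

An ambiguity-sensitive player may see a large difference between the two. Let
the opponent's type lie in $[0,1]$, and let the player evaluate a payoff by its
worst expectation over all densities bounded by 2. A unit bet on the $k$-th
binary digit of the type is worth 0 for every $k$, whereas a unit bet on the
coin is worth $1/2$. The usual existence proof therefore breaks down for a very
ordinary attitude. We ask whether existence itself breaks down, and for exactly
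which attitudes.

\subsection{Main Contributions}

First, we extend both halves of Yang's theorem to standard Borel type spaces,
for measurable preferences that are weakly continuous relative to a product of
reference measures. Transitivity is relaxed to acyclicity, and every type
responds optimally. With finitely many types, weak continuity is ordinary
continuity, so the original theorem is a special case.

Second, and mainly, we show that weak continuity cannot be relaxed within a
class of real-valued attitudes that we call regular. The class contains the
maxmin, optimistic, Choquet, variational, and smooth models. Call a functional
$j$ \emph{finitely approximable} when, on each bounded set, it can be evaluated
to any accuracy from approximate expectations under finitely many priors. Let
countably many types of one player, each using $j$ or expected utility, face an
expected-utility opponent. A regular $j$ guarantees action-based equilibria in
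all such games exactly when it is finitely approximable. It guarantees
distribution-based equilibria exactly when it is also quasi-concave. No
dominating measure is assumed. The existence of one is part of the conclusion.

Third, we work out the condition for standard models. For a set of priors, it is
total boundedness in the total variation norm. Domination and weak compactness
of the set do not suffice.

\subsection{Outline of Results}

Theorem~\ref{t-exist} is the existence result, and Theorem~\ref{t-char} is the
characterization. The main device behind the latter is Lemma~\ref{l-real}, which
builds a game whose equilibria must reproduce the limiting features of a
prescribed sequence of strategies. Three applications of the lemma yield, in
turn, pointwise continuity of $j$, a reference measure, and finite
approximability. When a regular $j$ ignores the null sets of some prior but is
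not finitely approximable, Theorem~\ref{t-binary} gives a game without
equilibria that has only two actions per player.

Section~\ref{s-lit} reviews earlier work and Section~\ref{s-form} sets up the
game. Section~\ref{s-exist} treats existence, Section~\ref{s-nec} the converse,
and Section~\ref{s-cases} particular attitudes. Section~\ref{s-end} concludes.
Proofs not given in the text are in the appendices.

\section{Literature Survey}\label{s-lit}

Kajii and Ui \cite{KU05} obtained both kinds of equilibria for finite games with
multiple priors, and Yang \cite{Y17} allowed general preferences with compact
spaces of actions and external factors. The closest predecessor of our converse
is due to Azrieli and Teper \cite{AT11}. With finitely many states, they showed
that continuous monotone functionals guarantee distribution-based equilibria if
and only if they are quasi-concave; see also Crawford \cite{C90}. The role of
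quasi-concavity in Theorem~\ref{t-char} is their insight. Finite approximability
is automatic for continuous functionals on a finite space, so it plays no part
there.

For expected utility on general type spaces, Milgrom and Weber \cite{MW85} and
Balder \cite{B88} assumed a common prior dominated by a product measure.
Kojevnikov and Song \cite{KS25} dispensed with the common prior, obtained
optimality at every type, and admitted some discontinuous payoffs. Some
restriction on information is needed, as Simon \cite{S03} and Hellman \cite{H14}
showed. The cause of nonexistence in our games is different. One of the two
players has countably many types, so these games would have equilibria if all
types maximized expected utility. What fails is the passage to weak limits, a
difficulty known in dynamic games from Harris, Reny, and Robson \cite{HRR95}.

Some existence results do combine nonlinear preferences with infinitely many
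types. Grant, Meneghel, and Tourky \cite{GMT16} gave conditions on preferences
over strategy profiles that produce pure equilibria. Liu \cite{L26} and Tao and
Xu \cite{TX26} considered risk measures on continuous type spaces, with convex
action sets and losses convex in own actions. These are sufficient conditions
for particular classes of games. We know of no earlier characterization of the
attitudes that guarantee existence on an infinite type space.

Our proof of Theorem~\ref{t-exist} follows the Young-measure method of Balder
\cite{B88,B02}; for continuum games with non-ordered preferences, see
Martins-da-Rocha and Topuzu \cite{MT08}. The final adjustment on null sets is as
in \cite{KS25}. For the converse we use the theorem of Kalton and Roberts
\cite{KR83} on uniformly exhaustive submeasures. They applied it to find control
measures for vector measures with compact range. In our argument, equilibrium
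existence takes the place of that compactness.

\section{General Formulation}\label{s-form}

\subsection{Game Primitives}

For a standard Borel space $X$, let $\cP(X)$ be the set of countably additive
Borel probabilities, also called priors. Let $\cF(X)$ be the space of bounded
real Borel functions with the supremum norm, and $\cF_L$ its closed ball of
radius $L$. We write $\rho(f)$ for $\int f\,d\rho$ and $\NN$ for
$\{1,2,\ldots\}$. When $Z$ is compact metric, $\cC(Z)$ is the space of
continuous real functions and $\cP(Z)$ carries the Prokhorov metric. All spaces
are nonempty.

The set $N$ of players is finite. Player $n$ has a standard Borel type space
$T_n$, a compact metric action space $A_n$, and a compact metric payoff space
$R_n$. Put $T=\prod_nT_n$, $T_{-n}=\prod_{m\neq n}T_m$, and $A=\prod_nA_n$. A
state of the world is a pair $(t,s)\in T\times S$, where the compact metric
space $S$ holds the external factors. The payoff $r_n(a,t,s)\in R_n$ is Borel in
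$t$ for each $(a,s)$, and continuous in $(a,s)$ for each $t$. These requirements
apply to every game in this paper.

\subsection{Payoff-distribution Vectors}

Let $\Pi_n$ consist of the maps $\pi:T_{-n}\times S\to\cP(R_n)$ that are Borel
in $t_{-n}$ and continuous in $s$. A strategy of player $n$ is a Borel map
$\delta_n:T_n\to\cP(A_n)$. When type $t_n$ uses $\alpha\in\cP(A_n)$ against
$\delta_{-n}$, he faces the vector $\pi_{n,t_n}(\alpha,\delta_{-n})\in\Pi_n$
given by
\begin{equation}
\pi_{n,t_n}(\alpha,\delta_{-n})(t_{-n},s)
=\Big(\alpha\times\prod_{m\neq n}\delta_m(t_m)\Big)\circ r_n(\cdot,t,s)^{-1}.
\end{equation}
This vector is affine in $\alpha$.

Each type has a strict preference $\succ_{n,t_n}$ on $\Pi_n$. We require it to
be acyclic, so that there is no chain $\pi^1\succ\cdots\succ\pi^k\succ\pi^1$
with $k\geq1$. As in \cite{Y17}, it is \emph{convex} when
$\{\pi'\mid\pi\not\succ_{n,t_n}\pi'\}$ is convex for every $\pi$.

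\subsection{Equilibrium Definitions}

Let $Z^{\rm d}_n=\cP(A_n)$, and let $Z^{\rm a}_n$ be its subset of Dirac
measures, identified with $A_n$. For $e\in\{{\rm a},{\rm d}\}$, define
\begin{equation}
\hat B^e_{n,t_n}(\delta_{-n})=\big\{\alpha\in Z^e_n\ \big|\
\pi_{n,t_n}(\alpha',\delta_{-n})\not\succ_{n,t_n}\pi_{n,t_n}(\alpha,\delta_{-n})
\ \ \forall\alpha'\in Z^e_n\big\}.
\end{equation}
A profile $\delta$ is an action-based equilibrium when $\delta_n(t_n)$ is
concentrated on $\hat B^{\rm a}_{n,t_n}(\delta_{-n})$ for all $n$ and $t_n$. It
is a distribution-based equilibrium when
$\delta_n(t_n)\in\hat B^{\rm d}_{n,t_n}(\delta_{-n})$ for all $n$ and $t_n$. We
denote the two sets of equilibria by $\cE^{\rm a}$ and $\cE^{\rm d}$.

\section{Existence of Equilibria}\label{s-exist}

\subsection{Compactness and Continuity}

Fix reference measures $\lambda_n\in\cP(T_n)$, and let
$\lambda_{-n}=\prod_{m\neq n}\lambda_m$. They need not be anyone's beliefs. For
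vectors in $\Pi_n$, write $\pi^k\Rightarrow\pi$ when
\begin{itemize}
\item[(a)] at each $t_{-n}$, the maps $\pi^k(t_{-n},\cdot)$ are equicontinuous
on $S$; and
\item[(b)] for all $s\in S$, $g\in L^1(\lambda_{-n})$, and
$\varphi\in\cC(R_n)$,
\[
\int g(t_{-n})\,\big[\pi^k(t_{-n},s)(\varphi)-\pi(t_{-n},s)(\varphi)\big]\,
\lambda_{-n}(dt_{-n})\to0.
\]
\end{itemize}

\begin{p-assumption}\label{a-cont}
For all $n$ and $t_n$, if $\pi^k\Rightarrow\pi$,
$\tilde\pi^k\Rightarrow\tilde\pi$, and $\pi\succ_{n,t_n}\tilde\pi$, then
$\pi^k\succ_{n,t_n}\tilde\pi^k$ for all large $k$.
\end{p-assumption}

\begin{p-assumption}\label{a-meas}
For all $n$, $\delta_{-n}$, and $\alpha'\in\cP(A_n)$, the pairs $(t_n,\alpha)$
with $\pi_{n,t_n}(\alpha',\delta_{-n})\succ_{n,t_n}
\pi_{n,t_n}(\alpha,\delta_{-n})$ form a Borel subset of $T_n\times\cP(A_n)$.
\end{p-assumption}

For compact metric $Z$, let ${\cal Y}_n(Z)$ be the set of Borel maps
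$\theta:T_n\to\cP(Z)$, identified when they agree $\lambda_n$-almost everywhere.
Give it the coarsest topology that makes
\[
\theta\mapsto\int\!\!\int h(t_n,z)\,\theta(t_n)(dz)\,\lambda_n(dt_n)
\]
continuous for each $h\in L^1(\lambda_n;\cC(Z))$. It is then a compact
metrizable convex subset of a locally convex space; see Warga
\cite[Chapter IV]{W72} and Balder \cite{B88}. Convergence of strategies will
mean convergence of their classes in ${\cal Y}_n(A_n)$.

\begin{proposition}\label{p-vec}
If $\alpha^k\to\alpha$ and $\delta^k_{-n}\to\delta_{-n}$, then
$\pi_{n,t_n}(\alpha^k,\delta^k_{-n})\Rightarrow\pi_{n,t_n}(\alpha,\delta_{-n})$
for every $t_n$.
\end{proposition}

\subsection{Existence Derivations}

In the next two propositions, both preference assumptions are in force and
$e\in\{{\rm a},{\rm d}\}$.

\begin{proposition}\label{p-br}
The set $\hat B^e_{n,t_n}(\delta_{-n})$ is nonempty and compact, and is
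unchanged when each $\delta_m$ is altered on a $\lambda_m$-null set. As a
correspondence, it has a closed graph in $\delta_{-n}$ for each $t_n$, and a
Borel graph in $t_n$ for each $\delta_{-n}$.
\end{proposition}

For a Borel map $\theta_n:T_n\to\cP(Z^e_n)$, let $\bar\theta_n$ be the strategy
$\bar\theta_n(t_n)=\int\alpha\,\theta_n(t_n)(d\alpha)$.

\begin{proposition}\label{p-fix}
There are Borel maps $\theta_n:T_n\to\cP(Z^e_n)$ such that $\theta_n(t_n)$ is
concentrated on $\hat B^e_{n,t_n}(\bar\theta_{-n})$ for all $n$ and $t_n$.
\end{proposition}

When $e={\rm a}$, the profile $\bar\theta$ is an action-based equilibrium. When
$e={\rm d}$ and preferences are convex, each
$\hat B^{\rm d}_{n,t_n}(\bar\theta_{-n})$ is convex as well as compact. It then
contains the barycenter $\bar\theta_n(t_n)$. This proves the following.

\begin{theorem}\label{t-exist}
Under Preference Assumptions~\ref{a-cont} and~\ref{a-meas}, the game of
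Section~\ref{s-form} has $\cE^{\rm a}\neq\emptyset$. If all preferences are
also convex, then $\cE^{\rm d}\neq\emptyset$.
\end{theorem}

Yang lets action and payoff spaces depend on the type, and does not write the
state space as a product. Neither feature adds generality.

\begin{proposition}\label{p-yang}
Theorem 1 of \cite{Y17} follows from Theorem~\ref{t-exist}.
\end{proposition}

\subsection{The Satisfaction Version}\label{s-sat}

From now on, $S$ is a singleton and each $R_n$ is a compact interval of
utilities. Type $t_n$ ranks a vector $\pi$ by applying a functional
$j_{n,t_n}:\cF(T_{-n})\to\RR$ to the function
$t_{-n}\mapsto\int r\,\pi(t_{-n})(dr)$. This is the form used in \cite{AT11}. A
type is \emph{Bayesian} when his functional is the expectation under a prior.

We call $j:\cF(X)\to\RR$ \emph{finitely approximable} when, for all
$L,\epsilon>0$, there are priors $\rho_1,\ldots,\rho_d$ and $\gamma>0$ such
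that, for $f,g\in\cF_L$,
\begin{equation}\label{fa}
\max_{i\leq d}|\rho_i(f)-\rho_i(g)|\leq\gamma
\quad\Longrightarrow\quad|j(f)-j(g)|\leq\epsilon.
\end{equation}
Only the countably many priors used for $(L,\epsilon)=(k,1/k)$ are needed, and a
mixture $\lambda$ dominates them all. Thus $j$ is weak*-continuous on each ball
of $L^\infty(\lambda)$. Conversely, such continuity for some $\lambda$ is
uniform because the balls are weak*-compact, and it gives (\ref{fa}).

\begin{corollary}\label{c-sat}
Suppose that each $j_{n,t_n}$ is finitely approximable by priors that are
absolutely continuous with respect to $\lambda_{-n}$, and that $j_{n,t_n}(f)$ is
Borel in $t_n$ for each $f$. Then $\cE^{\rm a}\neq\emptyset$. If the functionals
are also quasi-concave, then $\cE^{\rm d}\neq\emptyset$.
\end{corollary}

\section{Necessity of Finite Approximability}\label{s-nec}

\subsection{Useful Definitions}

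Fix a standard Borel space $X$ and a functional $j:\cF(X)\to\RR$. Put
\[
\underline w_L(\eta)=\inf_{f\in\cF_L}[j(f+\eta)-j(f)],\qquad
\overline w_L(\eta)=\sup_{f\in\cF_L}[j(f+\eta)-j(f)].
\]
We call $j$ \emph{regular} when it is monotone in the pointwise order,
$\underline w_L(\eta)>0$ for all $L,\eta>0$, and $\overline w_L(\eta)\to0$ as
$\eta\downarrow0$ for each $L$. Every monotone functional with
$j(f+\eta)=j(f)+\eta$ is regular. Throughout this section, $j$ is regular.

A \emph{$j$-game} is a two-player game as in Section~\ref{s-sat} in which
\begin{itemize}
\item[(i)] $T_1$ is at most countable, and each of its types either uses $j$ or
is Bayesian;
\item[(ii)] $T_2=X$, and all its types are Bayesian, with beliefs that are Borel
in the type.
\end{itemize}
Action spaces and payoffs are arbitrary, subject to Section~\ref{s-form}. We
call $j$ \emph{solvable} when every $j$-game has
$\cE^{\rm a}\cup\cE^{\rm d}\neq\emptyset$.

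Two more terms let us treat both kinds of equilibria at once. Let
$F,G\in\cF(X)$ and $p\in(0,1]$. Under a functional $j'$, we say that
\begin{align*}
&G\text{ \emph{$p$-beats} }F&&\text{if }\ j'(G)>j'(F+q(G-F))
\ \text{ for all }q\in[0,p);\\
&G\text{ \emph{$p$-matches} }F&&\text{if }\ j'(F+q(G-F))\geq j'(F)
\ \text{ for some }q\in[p,1].
\end{align*}

\begin{lemma}\label{l-beat}
(a) Suppose that, in an equilibrium of either kind, a type with functional $j'$
has exactly two actions, which yield $F$ and $G$. Let $b$ be his weight on $G$.
If $G$ $p$-beats $F$, then $b\geq p$. If $b\geq p$, then $G$ $p$-matches $F$.

(b) For all $M,\epsilon>0$, there are $\eta,p\in(0,1]$ with the following
property. Whenever $f,g\in\cF_M$ and $j(g)>j(f)+\epsilon$, the function $g-\eta$
$p$-beats $f$ under $j$, and $g$ $p$-beats $f+\eta$ under $j$.
\end{lemma}

\subsection{Realization of Limits}

Let $K_L=([-L,L]^2)^{\NN}$, with a metric $d\leq1$ for the product topology. A
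Borel map $z:X\to K_L$ is a list $(F_i,G_i)_{i\in\NN}$ of pairs in $\cF_L$.

\begin{lemma}\label{l-real}
Let $j$ be solvable and $C\subseteq K_L$ be nonempty, closed, and convex. For
each $i\in\NN$, let $j_i$ be either $j$ or an expectation, and let
$p_i\in(0,1]$. Suppose that Borel maps $z^k=(F^k_i,G^k_i)_i:X\to K_L$ satisfy:
\begin{itemize}
\item[(a)] $d(z^k(x),C)\to0$ for every $x\in X$;
\item[(b)] for every $i$, $G^k_i$ $p_i$-beats $F^k_i$ under $j_i$ for all large
$k$.
\end{itemize}
Then there is a Borel map $z=(F_i,G_i)_i:X\to C$ such that $G_i$ $p_i$-matches
$F_i$ under $j_i$ for every $i$.
\end{lemma}

In the game that proves the lemma, player 2 submits two lists, and the types of
player 1 test each pair in each list. A number $y$ measures how badly the better
list fails. If $y>0$, player 2's incentives make one list equal to a $z^k$ that
fails by less than $y$. So $y=0$ in any equilibrium.

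\subsection{Emergence of a Reference Measure}

The first application of Lemma~\ref{l-real} gives a form of pointwise
continuity.

\begin{proposition}\label{p-point}
Let $j$ be solvable. If $f^k,g^k\in\cF_M$ and $f^k-g^k\to0$ at every point, then
$j(f^k)-j(g^k)\to0$.
\end{proposition}

We measure how much a Borel set $E$ matters to $j$ by
\begin{equation}
\nu_M(E)=\sup\{|j(f)-j(g)|\ :\ f,g\in\cF_M,\ f=g\text{ outside }E\}.
\end{equation}
This set function is finite, monotone, and zero at $\emptyset$. It is
subadditive, since a change on $E\cup E'$ can be made first on $E$ and then on
$E'$. In other words, it is a submeasure. For solvable $j$,
Proposition~\ref{p-point} gives $\nu_M(E_k)\to0$ whenever
$E_k\downarrow\emptyset$. By Talagrand's example \cite{T08}, this property alone
does not make a submeasure equivalent to a measure. We need more.

A submeasure $\nu$ is \emph{uniformly exhaustive} when, for every $\epsilon>0$,
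there is a $k$ such that among any $k$ disjoint sets one has
$\nu(E)\leq\epsilon$. We use the following result.

\medskip
\noindent{\bf Theorem (Kalton and Roberts \cite{KR83}).}
{\em If $\nu$ is a finite, uniformly exhaustive submeasure on an algebra of
sets, then there is a finite, nonnegative, finitely additive $\mu$ on that
algebra such that $\nu(E_k)\to0$ if and only if $\mu(E_k)\to0$.}
\medskip

A second application of Lemma~\ref{l-real} verifies the hypothesis.

\begin{proposition}\label{p-control}
Let $j$ be solvable. Then each $\nu_M$ is uniformly exhaustive, and there is
$\lambda\in\cP(X)$ such that $j(f)=j(g)$ whenever $f=g$ $\lambda$-almost
everywhere.
\end{proposition}

Bayesian types can now verify that two functions agree wherever it matters to
$j$. This permits the third application.

\begin{proposition}\label{p-fa}
A solvable $j$ is finitely approximable.
\end{proposition}

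\subsection{The Characterization}

The remaining ingredient is the necessity result of Azrieli and Teper
\cite{AT11}, for which we give a short proof within the class of $j$-games.

\begin{proposition}\label{p-qc}
If every $j$-game has a distribution-based equilibrium, then $j$ is
quasi-concave.
\end{proposition}

In the other direction, let $j$ be finitely approximable and take any $j$-game.
Let $\lambda_1$ charge every point of $T_1$. Let $\lambda_2$ dominate the
countably many priors needed in (\ref{fa}) and the beliefs of player 1's
Bayesian types. Then Corollary~\ref{c-sat} applies. Together with
Propositions~\ref{p-fa} and~\ref{p-qc}, this gives our main result.

\begin{theorem}\label{t-char}
Let $X$ be a standard Borel space and $j:\cF(X)\to\RR$ be regular.
\begin{itemize}
\item[(a)] Every $j$-game has an action-based equilibrium if and only if $j$ is
finitely approximable.
\item[(b)] Every $j$-game has a distribution-based equilibrium if and only if
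$j$ is finitely approximable and quasi-concave.
\item[(c)] If $j$ is not finitely approximable, then some $j$-game has no
equilibrium of either kind.
\end{itemize}
\end{theorem}

The games behind (c) give player 2 an infinite-dimensional action space, and use
optimality at every one of his types. When a reference measure is available from
the start, both features can be removed by giving him two copies of $X$ and
countably many further types.

\begin{theorem}\label{t-binary}
Let $j$ be regular but not finitely approximable. Suppose that, for some
$\lambda\in\cP(X)$, $j(f)=j(g)$ whenever $f=g$ $\lambda$-almost everywhere. Then
there is a two-player game with no equilibrium of either kind in which
\begin{itemize}
\item[(a)] each player has two actions, $T_1$ is countable, and
$T_2=(X\times\{0,1\})\sqcup\NN$;
\item[(b)] all types are Bayesian except two types of player 1, each of whom
applies $j$ to his payoffs on one copy of $X$.
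\end{itemize}
This remains true if optimality on the copies of $X$ is required only
$\lambda$-almost everywhere.
\end{theorem}

\section{Special Cases}\label{s-cases}

\subsection{The Alarmists', Enterprising, and Variational Versions}

Let $\ell:\cP(X)\to[0,\infty]$ have infimum 0. The variational functional of
Maccheroni, Marinacci, and Rustichini \cite{MMR06} is
\begin{equation}\label{var}
j(f)=\inf_{\rho\in\cP(X)}[\rho(f)+\ell(\rho)].
\end{equation}
It is regular and concave. Distances between priors will be measured in the
total variation norm $\|\rho-\rho'\|=\sup_{f\in\cF_1}|\rho(f)-\rho'(f)|$.

\begin{proposition}\label{p-var}
The functional (\ref{var}) is finitely approximable if and only if
$\{\rho\mid\ell(\rho)\leq b\}$ is totally bounded for every $b<\infty$. In that
case the priors in (\ref{fa}) can be chosen with $\ell(\rho_i)<\infty$.
\end{proposition}

Taking $\ell$ to be 0 on a nonempty set $P$ and infinite elsewhere gives the
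maxmin form of Gilboa and Schmeidler \cite{GS89}, which Yang calls alarmist. His
enterprising form is $f\mapsto-j(-f)$, and this operation preserves finite
approximability. So Theorem~\ref{t-char} yields the following.

\begin{corollary}
Let $P\subseteq\cP(X)$ be nonempty. If $P$ is totally bounded, every $j$-game
has both kinds of equilibria for $j(f)=\inf_{\rho\in P}\rho(f)$, and has an
action-based equilibrium for $j(f)=\sup_{\rho\in P}\rho(f)$. If $P$ is not
totally bounded, each of these functionals has a $j$-game with no equilibrium of
either kind.
\end{corollary}

Finite prior sets pass the test. So do sets of densities on a cube with a common
Lipschitz constant, by the Arzel\`a--Ascoli theorem. The contamination set
$(1-\epsilon)\lambda+\epsilon\cP(X)$ with $\epsilon\in(0,1]$ fails whenever $X$
is infinite.

Now let $\lambda$ be atomless, and let $e_1,e_2,\ldots$ be independent fair
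signs under $\lambda$. For $\gamma\in(0,1]$, the priors with densities
$1+\gamma e_k$ are at mutual distance $\gamma$ and have relative entropy at most
$\gamma^2$. Hence the test fails for the multiplier preferences of Hansen and
Sargent \cite{HS01} and for entropy balls of positive radius. It also fails for
$P=\{\rho\mid\rho\leq(1+\gamma)\lambda\}$ with any $\gamma>0$, which describes
conditional value-at-risk. Theorem~\ref{t-binary} applies to all three. The last
prior set is even weakly compact in $L^1(\lambda)$.

\subsection{The Smooth Version}

Let $\mu$ be a Borel probability on $\cP(X)$, and let $\phi:\RR\to\RR$ be
strictly increasing and strictly concave. The smooth functional of Klibanoff,
Marinacci, and Mukerji \cite{KMM05} is
\begin{equation}\label{smooth}
j(f)=\int\phi(\rho(f))\,\mu(d\rho).
\end{equation}
It too is regular and concave. Define $U:\cF(X)\to L^2(\mu)$ by
$(Uf)(\rho)=\rho(f)$.

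\begin{proposition}\label{p-smooth}
The functional (\ref{smooth}) is finitely approximable if and only if $U$ is a
compact operator.
\end{proposition}

If one prior $\lambda$ dominates $\mu$-almost every $\rho$, then $U$ is compact,
by weak* compactness in $L^\infty(\lambda)$ and bounded convergence. Suppose
instead that $\mu$ is atomless and the type reveals the model: some Borel
$\hat\rho:X\to\cP(X)$ has $\rho(\{\hat\rho=\rho\})=1$ for $\mu$-almost every
$\rho$. Then $U(h\circ\hat\rho)=h$ for all bounded Borel $h$. So $U$ is not
compact, and some $j$-game has no equilibrium.

\subsection{Auctions with a Continuum of Valuations}

Consider the sealed-bid auctions of Lo \cite{L98}, discussed in
\cite[Section 7.3]{Y17}, but with bids on a finite grid. Valuations lie in an
interval and ties are broken at random. Expected payoffs are bounded, Borel in
valuations, and trivially continuous in bids. Suppose that each bidder has a
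totally bounded set of Lebesgue densities for his rivals' valuations,
independent of his own valuation. By Corollary~\ref{c-sat} and
Proposition~\ref{p-var}, any mix of alarmist and enterprising bidders has an
action-based equilibrium. If all are alarmists, there is a distribution-based
one as well. Symmetry is not needed.

\section{Concluding Remarks}\label{s-end}

Yang's theorem extends to general type spaces under weak continuity and
measurability. For regular functionals, weak continuity with respect to some
prior is exactly what guarantees action-based equilibria in all $j$-games.

The converse has limits. It concerns functionals of state-wise expected utility,
and we have not proved one for incomplete preferences. It rules out a guarantee
over all payoffs, so an attitude that fails the test may still have equilibria
in structured games. With several opponents, we do not claim that the reference
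measure must be a product. Payoffs that are discontinuous in actions, as in
auctions with a continuum of bids, lie outside our existence result.

\appendix
\numberwithin{equation}{section}
\vspace*{.4in}
\noindent{\bf\Large Appendices}

\section{Proofs for Section~\ref{s-exist}}

\pf{Proposition~\ref{p-vec}}
At a fixed $t$, the map $r_n(\cdot,t,\cdot)$ is uniformly continuous on
$A\times S$. Under any action distribution, the Prokhorov distance between the
payoff distributions at $s$ and $s'$ is at most
$\sup_ad_{R_n}(r_n(a,t,s),r_n(a,t,s'))$. This gives (a).

For (b), fix $t_n$, $s$, $g$, and $\varphi$. The function
$H(t_{-n},a)=g(t_{-n})\varphi(r_n(a,t,s))$ belongs to
$L^1(\lambda_{-n};\cC(A))$. We must show that
\begin{equation}\label{prodint}
\int\!\!\int H(t_{-n},a)\,
\Big(\alpha^k\times\prod_{m\neq n}\delta^k_m(t_m)\Big)(da)\,
\lambda_{-n}(dt_{-n})
\end{equation}
converges to the same expression at $(\alpha,\delta_{-n})$. This is true for an
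integrand $\varphi_n(a_n)\prod_{m\neq n}g_m(t_m)\varphi_m(a_m)$ with
$g_m\in L^1(\lambda_m)$ and continuous $\varphi_m$, because the integral then
factors. Such integrands span a dense subspace of $L^1(\lambda_{-n};\cC(A))$, by
the Stone--Weierstrass theorem and approximation by rectangles. The functionals
(\ref{prodint}) have norm at most 1, so convergence extends to every $H$.\qed

\pf{Proposition~\ref{p-br}}
Suppose that type $t_n$ strictly prefers $\alpha'$ to $\alpha$ against
$\delta_{-n}$. By Proposition~\ref{p-vec} and Preference
Assumption~\ref{a-cont}, the strict preference eventually holds along any
sequence converging to $(\alpha',\alpha,\delta_{-n})$. Constant sequences show
that changes on null sets are irrelevant. Since the spaces are metrizable, the
triples with strict preference form an open set. This gives compact values and
the closed graph in $\delta_{-n}$.

Nonemptiness follows by the argument of Bergstrom \cite{B75}. If there were no
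maximal element, the open sets
$\{\alpha\mid\alpha'\text{ is strictly preferred to }\alpha\}$ would cover
$Z^e_n$. Take a finite subcover, indexed by $\alpha'_1,\ldots,\alpha'_k$. Each
$\alpha'_i$ is strictly worse than some $\alpha'_l$, which produces a cycle.

By openness, maximality need only be checked against a countable dense set of
$\alpha'\in Z^e_n$. Preference Assumption~\ref{a-meas} then gives the Borel
graph.\qed

\pf{Proposition~\ref{p-fix}}
We use the Arsenin--Kunugui theorem \cite[Theorem 18.18]{K95} in this form: a
Borel subset of $T_n\times Z^e_n$ with compact sections has a Borel projection
on $T_n$, and admits a Borel selection on that projection.

The map $\theta_n\mapsto\bar\theta_n$ is continuous from ${\cal Y}_n(Z^e_n)$ to
${\cal Y}_n(A_n)$. Indeed, integrating $h$ against $\bar\theta_n$ is the same as
integrating $(t_n,\alpha)\mapsto\int h(t_n,a)\,\alpha(da)$ against $\theta_n$.

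For $\theta\in\prod_n{\cal Y}_n(Z^e_n)$, let $\Phi(\theta)$ consist of the
$\zeta$ such that, for each $n$, $\zeta_n(t_n)$ is concentrated on
$\hat B^e_{n,t_n}(\bar\theta_{-n})$ for $\lambda_n$-almost every $t_n$. This set
is convex. It is nonempty by Proposition~\ref{p-br} and Borel selection.

To see that $\Phi$ has a closed graph, let $\theta^k\to\theta$,
$\zeta^k\to\zeta$, and $\zeta^k\in\Phi(\theta^k)$. Fix $n$ and put
\[
h_l(t_n,\alpha)=\inf_{k\geq l}\,
{\rm dist}\big(\alpha,\hat B^e_{n,t_n}(\bar\theta^k_{-n})\big).
\]
This function is bounded and 1-Lipschitz in $\alpha$. It is Borel in $t_n$, by
the projection statement applied to the intersections of the graphs with closed
balls. Its integral against $\zeta^k_n$ vanishes for $k\geq l$, and therefore so
does its integral against $\zeta_n$. Thus, for almost every $t_n$ and
$\zeta_n(t_n)$-almost every $\alpha$, all the $h_l(t_n,\alpha)$ vanish. Such an
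$\alpha$ is a limit of points of $\hat B^e_{n,t_n}(\bar\theta^k_{-n})$ along a
subsequence. It lies in $\hat B^e_{n,t_n}(\bar\theta_{-n})$ by
Proposition~\ref{p-br}. Hence $\zeta\in\Phi(\theta)$.

The Fan--Glicksberg theorem gives $\theta\in\Phi(\theta)$. For each $n$, take a
Borel representative and a Borel null set containing the exceptional types. On
that set, replace $\theta_n(t_n)$ with the Dirac measure at a Borel selection
from $\hat B^e_{n,t_n}(\bar\theta_{-n})$. By Proposition~\ref{p-br}, these
replacements change no best-response set.\qed

\pf{Proposition~\ref{p-yang}}
In \cite{Y17}, each $T_n$ is finite, and type $t_n$ has compact spaces
$A_{n,t_n}$ and $R_{n,t_n}$. A compact state space is partitioned into closed
cells $\Omega_t$, and the payoffs $r_{n,t}$ are continuous. The preference of
type $t_n$ is irreflexive and transitive. It has an open graph, for the uniform
metric, on the continuous maps from $\bigcup_{t_{-n}}\Omega_{t_n,t_{-n}}$ to
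$\cP(R_{n,t_n})$.

Put $A_n=\prod_{t_n}A_{n,t_n}$ and $R_n=\prod_{t_n}R_{n,t_n}$, and let $S$ be
the product of the nonempty $\Omega_t$. Let the $t_n$-th coordinate of
$r_n(a,t,s)$ be $r_{n,t}((a_{m,t_m})_m,s_t)$, or a constant if $\Omega_t$ is
empty. Let its other coordinates be constant.

Fix $s^0\in S$ and a type $t_n$. For $\pi\in\Pi_n$ and
$\omega\in\Omega_{t_n,t_{-n}}$, let $(J\pi)(\omega)$ be the $t_n$-th marginal of
$\pi(t_{-n},s)$, where $s$ is $s^0$ with its $t$-th coordinate replaced by
$\omega$. Declare $\pi$ preferred to $\pi'$ when $J\pi$ is preferred to $J\pi'$.

With uniform $\lambda_n$, the relation $\pi^k\Rightarrow\pi$ means pointwise
convergence with equicontinuity, hence uniform convergence. The map $J$ is affine
and preserves uniform convergence. So the new preferences are acyclic, satisfy
Preference Assumption~\ref{a-cont}, and are convex when the old ones are.
Preference Assumption~\ref{a-meas} holds because $T_n$ is finite and each
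section is open. Finally, the $t_n$-th marginals of the distributions
$\delta_n(t_n)$ in an equilibrium form an equilibrium of the same kind in the
original game.\qed

\pf{Corollary~\ref{c-sat}}
Let $V$ be a ball of $L^\infty(\lambda_{-n})$ whose radius bounds the payoffs.
In the weak* topology it is compact and metrizable. By (\ref{fa}), each
$j_{n,t_n}$ is well defined and continuous on $V$. If $\pi^k\Rightarrow\pi$, the
state-wise means converge in $V$. This gives Preference
Assumption~\ref{a-cont}.

The map $(t_n,f)\mapsto j_{n,t_n}(f)$ is Borel in $t_n$ and continuous in
$f\in V$, so it is jointly Borel. For fixed $\alpha$ and $\delta_{-n}$, Fubini's
theorem shows that the mean of $\pi_{n,t_n}(\alpha,\delta_{-n})$ is a Borel
function of $t_n$ with values in $V$. The resulting satisfaction is therefore
Borel in $t_n$. It is continuous in $\alpha$, and hence jointly Borel. This
gives Preference Assumption~\ref{a-meas}. Quasi-concave functionals induce
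convex preferences, so Theorem~\ref{t-exist} applies.\qed

\section{Proofs for Section~\ref{s-nec}}

\pf{Lemma~\ref{l-beat}}
(a) Let $G$ $p$-beat $F$. Then $j'(G)>j'(F)$, so $b=1$ in an action-based
equilibrium. In a distribution-based one, every weight below $p$ is worse than
the weight 1. Next let $b\geq p$. Then $G$ $p$-matches $F$, with $q=1$ in the
action-based case and $q=b$ in the distribution-based case.

(b) Put $L=M+1$. Choose $\eta,p\in(0,1]$ with $\overline w_L(\eta)<\epsilon/2$
and $\overline w_L(2Lp)<\epsilon/2$. Let $(F,G)$ be $(f,g-\eta)$ or
$(f+\eta,g)$. Then $F,G\in\cF_L$ and $j(G)>j(F)+\epsilon/2$. For $0\leq q<p$,
\[
j(F+q(G-F))\leq j(F+2Lp)<j(F)+\epsilon/2<j(G).
\]
\qed

\pf{Lemma~\ref{l-real}}
After passing to a subsequence, we may assume that $G^k_i$ $p_i$-beats $F^k_i$
whenever $i\leq k$.

{\em Auxiliary functions.} For $k\in\NN$, let $I_k=(2^{-k},2^{2-k})$ and
$\psi_k(y)={\rm dist}(y,\RR\setminus I_k)\leq2^{1-k}$. The intervals $I_k$ cover
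$(0,1]$, and those whose indices have the same parity are disjoint. For
$y\in[0,1]$, put
\[
e(x,y)=\sup_k\ d(z^k(x),C)\cdot\min\{1,2^ky\}.
\]
This is Borel in $x$. By (a), it is a uniform limit in $y$ of finite maxima, and
so is continuous in $y$. Also, $e(x,0)=0$, and $e(x,y)\geq d(z^k(x),C)$ for
$y\in I_k$.

For $c\in\{0,1\}$, write $k\equiv c$ when $k$ has parity $c$. For $\xi\in K_L$,
define
\[
\Lambda_c(x,y,\xi)=\big(d(\xi,C)-e(x,y)\big)^+
+\sum_{k\equiv c}\psi_k(y)\,d(\xi,z^k(x)).
\]
This function is bounded, nonnegative, Borel in $x$, and continuous in
$(y,\xi)$. If $y\in I_k$ for some $k\equiv c$, it vanishes exactly at
$\xi=z^k(x)$. Otherwise it vanishes at every $\xi\in C$. At $y=0$, it vanishes
only on $C$.

For $v\in[0,1]^{\NN\times\{0,1\}}$, define the continuous functions
\[
y_c(v)=\sum_i2^{-i}(p_i-v_{i,c})^+,\qquad y(v)=\min\{y_0(v),y_1(v)\}\in[0,1].
\]

{\em The game.} Player 1 has types $(i,c)\in\NN\times\{0,1\}$ and actions
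$a_1\in\{0,1\}$. Player 2 has actions
\[
(v,\xi^0,\xi^1)\in[0,1]^{\NN\times\{0,1\}}\times K_L\times K_L.
\]
Type $(i,c)$ uses $j_i$. He receives the first entry of the $i$-th pair of
$\xi^c$ when $a_1=0$, and the second entry when $a_1=1$. Each type $x$ of player
2 assigns probability $2^{-i-1}$ to $(i,c)$. Against that type he receives
\[
-(v_{i,c}-a_1)^2-\Lambda_0(x,y(v),\xi^0)-\Lambda_1(x,y(v),\xi^1).
\]
This is a $j$-game, so it has an equilibrium of at least one kind.

{\em The equilibrium.} Let $b_{i,c}$ be the weight that type $(i,c)$ puts on
action 1. Up to a constant, the expected payoff of type $x$ is
\[
-\sum_{i,c}2^{-i-1}(v_{i,c}-b_{i,c})^2-\sum_c\Lambda_c(x,y(v),\xi^c).
\]
At every $v$, the last sum can be made zero. Since type $x$ is Bayesian, in
either kind of equilibrium he almost surely chooses $v=b$ and
$\Lambda_c(x,y(b),\xi^c)=0$ for both $c$. Let $\bar\xi^c(x)\in K_L$ be his mean
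choice of $\xi^c$. The map $\bar\xi^c$ is Borel, and type $(i,c)$ chooses
between the two functions in its $i$-th pair.

Suppose that $y(b)>0$. Take $k$ with $y(b)\in I_k$, and let $c$ be its parity.
Then $\bar\xi^c(x)=z^k(x)$ for every $x$. Lemma~\ref{l-beat}(a) gives
$b_{i,c}\geq p_i$ for all $i\leq k$. Hence
\[
y(b)\leq y_c(b)\leq\sum_{i>k}2^{-i}=2^{-k},
\]
which contradicts $y(b)\in I_k$.

So $y(b)=0$. Every type $x$ then chooses $\xi^0,\xi^1\in C$ almost surely. As
$C$ is closed and convex, both maps $\bar\xi^c$ take values in $C$. Choose $c$
with $y_c(b)=0$. Then $b_{i,c}\geq p_i$ for all $i$, and $z=\bar\xi^c$ has the
required property by Lemma~\ref{l-beat}(a).\qed

In the next three proofs, $\eta$ and $p$ come from Lemma~\ref{l-beat}(b) for the
$M$ and $\epsilon$ at hand, and Lemma~\ref{l-real} is applied with $L=M+1$.
\medskip

\pf{Proposition~\ref{p-point}}
Suppose not. After passing to a subsequence and possibly exchanging names,
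$j(g^k)>j(f^k)+\epsilon$ for all $k$. For every $i$, take $j_i=j$, $p_i=p$, and
$(F^k_i,G^k_i)=(f^k,g^k-\eta)$. Let
\[
C=\{(u_i,u'_i)_i\in K_L\mid u'_i=u_i-\eta\text{ for all }i\}.
\]
Both hypotheses of Lemma~\ref{l-real} hold. We obtain a function $F$ such that
$F-\eta$ $p$-matches $F$. That is, $j(F-q\eta)\geq j(F)$ for some $q\geq p>0$,
contrary to regularity.\qed

\pf{Proposition~\ref{p-control}}
Suppose that $\nu_M$ is not uniformly exhaustive. Then, for some $\epsilon>0$
and every $k$, there are disjoint sets $E^k_1,\ldots,E^k_k$ and functions
$f^k_i,g^k_i\in\cF_M$ that agree outside $E^k_i$ and satisfy
$j(g^k_i)>j(f^k_i)+\epsilon$. Set $f^k_i=g^k_i=0$ for $i>k$. Take $j_i=j$,
$p_i=p$, $(F^k_i,G^k_i)=(f^k_i,g^k_i-\eta)$, and
\[
C=\Big\{(u_i,u'_i)_i\in K_L\ \Big|\ \sum_i|u'_i+\eta-u_i|\leq2M\Big\}.
\]
This set is closed and convex. It contains every $z^k(x)$, because $x$ lies in
at most one $E^k_i$.

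Lemma~\ref{l-real} provides pairs $(F_i,G_i)$ and numbers $q_i\in[p,1]$. With
$h_i=G_i+\eta-F_i$, they satisfy
\[
\sum_i|h_i(x)|\leq2M\quad\text{for all }x,\qquad
j(F_i-q_i\eta+q_ih_i)\geq j(F_i)\quad\text{for all }i.
\]
Since $j(F_i)-j(F_i-q_i\eta)\geq\underline w_{M+2}(p\eta)$, it follows that
\[
j(F_i-q_i\eta+q_ih_i)-j(F_i-q_i\eta)\geq\underline w_{M+2}(p\eta)>0
\quad\text{for all }i.
\]
Both arguments on the left lie in $\cF_{M+2}$, and $q_ih_i\to0$ at every point.
This contradicts Proposition~\ref{p-point}.

For each $M\in\NN$, the Kalton--Roberts theorem now gives a finitely additive
$\mu_M$ equivalent to $\nu_M$. If $E_k\downarrow\emptyset$, then
$\nu_M(E_k)\to0$ by Proposition~\ref{p-point}. So $\mu_M(E_k)\to0$, and $\mu_M$
is countably additive. It is nonzero because $\nu_M(X)>0$. Put
$\lambda=\sum_M2^{-M}\mu_M/\mu_M(X)$. A $\lambda$-null set is $\nu_M$-null for
every $M$, which is the remaining claim.\qed

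We record an observation for use below. Let $D_1,D_2,\ldots$ enumerate a
countable algebra that generates the Borel sets of $X$, and let
$\lambda\in\cP(X)$. Put $\rho_i=\lambda(\cdot\mid D_i)$ if $\lambda(D_i)>0$, and
$\rho_i=\lambda$ otherwise. If $j$ is not finitely approximable, then for some
bound $M$ and some $\epsilon>0$, (\ref{fa}) fails with $\rho_1,\ldots,\rho_k$
and $\gamma=1/k$ for every $k$. So there are $f^k,g^k\in\cF_M$ with
\begin{equation}\label{fail}
j(g^k)>j(f^k)+\epsilon\quad\text{for all }k,\qquad
\lim_k\rho_i(g^k-f^k)=0\quad\text{for all }i.
\end{equation}

\pf{Proposition~\ref{p-fa}}
Take $\lambda$ from Proposition~\ref{p-control}, and suppose that (\ref{fail})
holds. To $(u,u')\in[-M,M]^2$, assign the following countable list
$\Psi(u,u')\in K_L$ of pairs. The first pair is $(u,u'-\eta)$, with functional
$j$ and level $p$. For all $i,l\in\NN$, the list also contains $(u,u'+1/l)$ and
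$(u',u+1/l)$, each with functional $\rho_i$ and level 1.

The map $\Psi$ is affine and continuous, so its image $C$ is compact and convex.
Under an expectation, 1-beating means having a strictly larger mean, and
1-matching means having a mean at least as large. By (\ref{fail}), the maps
$z^k=\Psi(f^k,g^k)$ satisfy the hypotheses of Lemma~\ref{l-real}.

The resulting map is $\Psi(f,g)$ for some $f,g\in\cF_M$, which can be read from
its first pair. The other pairs give $|\rho_i(f)-\rho_i(g)|\leq1/l$ for all $i$
and $l$. Hence $\int_{D_i}(f-g)\,d\lambda=0$ for all $i$, and $f=g$ almost
everywhere. The first pair then gives, for some $q\geq p$,
\[
j(f-q\eta)=j(f+q(g-\eta-f))\geq j(f),
\]
contrary to regularity.\qed

\pf{Proposition~\ref{p-qc}}
Suppose that $j(f+\beta(g-f))<\min\{j(f),j(g)\}$ for some $\beta\in(0,1)$. For
$v\in[0,1]$, define the continuous function
\[
w(v)=\Big(\max\Big\{\frac v\beta,\frac{1-v}{1-\beta}\Big\}\Big)^{-1}.
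\]
Let player 1 have one type, who uses $j$ and chooses $a_1\in\{0,1\}$. Each type
$x$ of player 2 chooses $v\in[0,1]$ and receives $-(v-a_1)^2$. Player 1 receives
\[
f(x)+[\beta+(a_1-v)w(v)]\,(g(x)-f(x)).
\]
If player 1 puts weight $b$ on action 1 in an equilibrium, every type of player
2 chooses $v=b$. Player 1's state-wise mean payoff is then $f+\beta(g-f)$. But
either $bw(b)=\beta$ and action 0 yields $f$, or $(1-b)w(b)=1-\beta$ and action
1 yields $g$. In both cases he gains by deviating, so
$\cE^{\rm d}=\emptyset$.\qed

\pf{Theorem~\ref{t-binary}}
{\em Preparation.} Along a subsequence, the two sequences in (\ref{fail})
converge weak* in $L^\infty(\lambda)$, necessarily to the same $f\in\cF_M$. For
each $k$, one of $j(f^k)$ and $j(g^k)$ differs from $j(f)$ by more than
$\epsilon/2$. After renaming and thinning out, we have $\epsilon>0$ and
$f^k\in\cF_M$ with
\[
\Big|\int_{D_i}(f^k-f)\,d\lambda\Big|\leq2^{-k}\qquad(i\leq k),
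\]
such that either (I) $j(f^k)<j(f)-\epsilon$ for all $k$, or (II)
$j(f^k)>j(f)+\epsilon$ for all $k$. Take $\eta$ and $p$ from
Lemma~\ref{l-beat}(b). Put $\kappa_{i,k}=\int_{D_i}(f^{k+2}-f^k)\,d\lambda$, so
that $\sup_k2^k|\kappa_{i,k}|<\infty$ for each $i$. The first index of parity
$c\in\{0,1\}$ is $2-c$.

Both players have the actions 0 and 1. Player 1 has types $c\in\{0,1\}$ and
$(i,c)\in\NN\times\{0,1\}$. Player 2 has types $(x,c)\in X\times\{0,1\}$ and
$k\in\NN$. We specify the four groups in turn, together with what an equilibrium
of either kind would require of them. Unspecified payoffs are zero. Let
$\sigma_c(x)\in[-M,M]$ be the mean of $M(2a_2-1)$ under the strategy of type
$(x,c)$.

{\em Types $c$ of player 1.} Type $c$ applies $j$ to his payoffs on
$X\times\{c\}$. In case (I), action 1 pays $M(2a_2-1)$ and action 0 pays
$f(x)-\eta$. In case (II), action 1 pays $f(x)+\eta$ and action 0 pays
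$M(2a_2-1)$. Let $b_c$ be his weight on action 1. If $\sigma_c=f$ almost
everywhere, his satisfaction is strictly increasing in that weight. If
$\sigma_c=f^k$ almost everywhere, the payoff of action 0 $p$-beats that of
action 1. Therefore,
\begin{equation}\label{detect}
\sigma_c=f\text{ a.e.}\ \Longrightarrow\ b_c=1;\qquad
\sigma_c=f^k\text{ a.e.}\ \Longrightarrow\ b_c\leq1-p.
\end{equation}

{\em Types $k$ of player 2.} Type $k$ regards the types $c=0,1$ as equally
likely and receives $a_2(2-p+p2^{-k}-2a_1)$. With $y=b_0+b_1-2+p$, his expected
payoff is $a_2(p2^{-k}-y)$. So his weight $u_k$ on action 1 equals 1 if
$y<p2^{-k}$, and equals 0 if $y>p2^{-k}$.

If $y\leq0$, every $u_k$ equals 1, and we put $F_0=F_1=f$. If $y>0$, the
sequence $(u_k)$ consists of finitely many ones, then at most one fractional
value, then zeros. In that case we put
\[
F_c=f^{2-c}+\sum_{k\equiv c}u_k(f^{k+2}-f^k).
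\]
The sum telescopes, so $F_c$ is a convex combination of at most two of the
$f^k$. For at least one $c$, it equals a single $f^k$. In both cases,
$F_c\in\cF_M$ and
\begin{equation}\label{moments}
\int_{D_i}F_c\,d\lambda=\int_{D_i}f^{2-c}\,d\lambda
+\sum_{k\equiv c}u_k\kappa_{i,k}.
\end{equation}

{\em Types $(i,c)$ of player 1.} The belief of type $(i,c)$ is $\lambda/2$ on
$X\times\{c\}$, with mass $2^{-k-1}$ on each $k\in\NN$. His payoff is
$\tau_i(2a_1-1)$ times
\[
\begin{cases}
2\big[{\bf 1}_{D_i}(x)M(2a_2-1)-\int_{D_i}f^{2-c}\,d\lambda\big]
&\text{against }(x,c),\\[2pt]
-2^{k+1}\kappa_{i,k}\,a_2&\text{against }k\equiv c.
\end{cases}
\]
Here $\tau_i>0$ is small enough to keep the payoff in $[-1,1]$. By
(\ref{moments}), his expected payoff is $\tau_i(2a_1-1)m_{i,c}$, where
$m_{i,c}=\int_{D_i}(\sigma_c-F_c)\,d\lambda$. If $\zeta_{i,c}$ is his mean
choice of $2a_1-1$, optimality gives $\zeta_{i,c}m_{i,c}=|m_{i,c}|$.

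{\em Types $(x,c)$ of player 2.} Type $(x,c)$ assigns probability $2^{-i}$ to
$(i,c)$, and against that type receives $-M(2a_2-1)(2a_1-1){\bf 1}_{D_i}(x)$.
Put $H_c=\sum_i2^{-i}\zeta_{i,c}{\bf 1}_{D_i}$. For almost every $x$,
$\sigma_c(x)$ minimizes $\sigma H_c(x)$ over $\sigma\in[-M,M]$. Since
$F_c\in\cF_M$,
\[
0\geq\int H_c(\sigma_c-F_c)\,d\lambda=\sum_i2^{-i}|m_{i,c}|.
\]
Hence all $m_{i,c}$ vanish, and $\sigma_c=F_c$ almost everywhere.

{\em Conclusion.} If $y\leq0$, then (\ref{detect}) gives $b_0=b_1=1$, so
$y=p>0$. If $y>0$, then (\ref{detect}) gives $b_c\leq1-p$ for some $c$, so
$y\leq0$. There is no equilibrium.\qed

\section{Proofs for Section~\ref{s-cases}}

Both proofs use a consequence of the Hahn--Banach theorem. Let $Y\subseteq\cF(X)$
be the common kernel of priors $\rho_1,\ldots,\rho_d$. A bounded linear
functional whose restriction to $Y$ has norm at most $\epsilon$ lies within
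$\epsilon$ of the span of the $\rho_i$. Indeed, subtracting a norm-preserving
extension of the restriction leaves a functional that vanishes on $Y$.
Consequently, a bounded set of functionals is totally bounded if, for each
$\epsilon>0$, all its members have norm at most $\epsilon$ on one such $Y$.
\medskip

\pf{Proposition~\ref{p-var}}
Suppose that the sublevel sets are totally bounded. For $f\in\cF_L$, the infimum
in (\ref{var}) may be restricted to $Q=\{\ell\leq2L+1\}$. Thus
$|j(f)-j(g)|\leq\sup_{\rho\in Q}|\rho(f-g)|$ on $\cF_L$. A finite
$\epsilon/(4L)$-net in $Q$, with $\gamma=\epsilon/2$, gives (\ref{fa}).

Conversely, apply (\ref{fa}) with $\epsilon=1$ and any $L$, and let $Y$ be the
common kernel of the resulting priors. For $f\in Y\cap\cF_L$ we have
$j(\pm f)\geq j(0)-1=-1$. Hence $|\rho(f)|\leq1+b$ whenever $\ell(\rho)\leq b$.
Every such $\rho$ has norm at most $(1+b)/L$ on $Y$. Since $L$ is arbitrary,
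$\{\ell\leq b\}$ is totally bounded.\qed

\pf{Proposition~\ref{p-smooth}}
Suppose that $U$ is compact. Since $\phi$ is Lipschitz on $[-L,L]$, the
difference $|j(f)-j(g)|$ is at most a constant times $\|U(f-g)\|_2$ on $\cF_L$.
Up to an arbitrarily small error in operator norm, $Uh$ equals
$\sum_{i\leq d}\langle Uh,e_i\rangle e_i$ for some orthonormal
$e_1,\ldots,e_d$. Each $\langle Uh,e_i\rangle$ is the integral of $h$ against
the finite signed measure $D\mapsto\int\rho(D)e_i(\rho)\,\mu(d\rho)$, which is a
linear combination of two priors. These priors give (\ref{fa}).

Conversely, let $j$ be finitely approximable. Let $\kappa$ be a supergradient of
$\phi$ at 0, and put $\chi(u)=\phi(0)+\kappa u-\phi(u)$. This function is
continuous, and it is positive for $u\neq0$. So for any $\tau>0$ there is
$C_\tau>0$ with $u^2\leq\tau+C_\tau\chi(u)$ on $[-1,1]$. Apply (\ref{fa}) with
$L=1$ and $\epsilon=\tau/C_\tau$. Let $Y$ be the common kernel of the resulting
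priors and of $\int\rho\,\mu(d\rho)$. For $f\in Y\cap\cF_1$,
\[
\int\chi(Uf)\,d\mu=j(0)-j(f)\leq\epsilon,
\qquad\text{and so}\qquad\|Uf\|_2^2\leq2\tau.
\]
Thus the adjoint $U^*$ maps the unit ball of $L^2(\mu)$ to functionals of norm
at most $\sqrt{2\tau}$ on $Y$. As $\tau$ is arbitrary, that image is totally
bounded. By Schauder's theorem, $U$ is compact.\qed

\end{document}
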